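# On the Power of One More Anonymous Message

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi, Golowich, Kumar, Pagh and Velingker showed that large-domain frequency estimation in the shuffled model of differential privacy has error $\tilde\Theta(n^{1/4})$ when each of $n$ users holds one item and sends one message. They also gave protocols with polylogarithmic error in which a user with $k$ items sends $\tilde O(k^2)$ messages. We determine how far the number of messages can be reduced when $k$ is constant. As in their work, all users run the same randomizer. We take $\varepsilon$ constant, $\delta\le 1/n$ inverse polynomial, and a domain of size between $n$ and $\mathrm{poly}(n)$.

- With at most $k$ messages per user, the optimal error is $n^{1/8\pm o(1)}$ **for every constant $k\ge2$**. With $k+1$ messages it is polylogarithmic. Their separation between one message and many thus extends to every two consecutive message budgets.
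- For every constant $k$, we find the optimal error exponent with one message and with two messages.
- For a non-integer budget $\bar m\in(1,k)$ on the expected number of messages, with at most polylogarithmically many in the worst case, the optimal error is $\tilde\Theta(n^{(1-1/r)/2})$, where $r=\lceil k/\lfloor\bar m\rfloor\rceil$.

The lower bounds allow arbitrarily long, arbitrarily correlated messages and arbitrary analyzers.

## 1 Introduction

Differential privacy (DP) [DMNS06] limits what a computation reveals about any one participant. Its cost in accuracy depends on whom the participants trust. A trusted curator can release counts with polylogarithmic error, while users who protect their data alone incur error about $\sqrt n$.

**Shuffled Privacy Model.** In the shuffled model [BEM+17, CSU+19, EFM+19], users trust only a channel that hides the sender of each message. Each message must be anonymized separately, so the number of messages is a basic resource. Ghazi et al. [GGK+19] proved that frequency estimation needs polynomial error with one message per user, but only polylogarithmic error with several.

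Their applications to sparse statistical queries and range counting require users to hold several items. For $k$ items, their private-coin protocol sends $O(k^2\varepsilon^{-2}\log(k/\varepsilon\delta))$ messages. Their lower bound stops applying once a second message is allowed. We study the budgets in between.

### 1.1 Results

In *$k$-item frequency estimation*, each user holds at most $k$ elements of $[B]$. The analyzer must estimate how many users hold each element. Throughout the paper:

- $k$, the message budget and $\varepsilon>0$ are constants;
- $n^{-O(1)}\le\delta\le1/n$ and $n\le B\le n^{O(1)}$;
- all users run the same randomizer.

Tilde notation hides powers of $\log n$.

**One Message per Item.** Our main result concerns a budget of $k$ messages.

**Theorem 1.1** (Informal version of Theorems 3.2 & 4.1). *For every $k\ge2$, the optimal error of $k$-item frequency estimation with at most $k$ messages per user is $n^{1/8\pm o(1)}$.*

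The exponent does not decay with $k$, although privacy noise occupies an ever smaller share of the budget. One more message removes the polynomial error.

**Corollary 1.2.** *For every $m\ge1$, $m$-item frequency estimation requires error $n^{1/8-o(1)}$ with $m$ messages per user, and admits error $\tilde O(1)$ with $m+1$.*

**Fewer Messages than Items.** For budgets on the expected number of messages, the exponent is a step function.

**Theorem 1.3** (Informal version of Theorems 3.1 & 4.1). *Let $\bar m\in(1,k)$ be a non-integer and $r=\lceil k/\lfloor\bar m\rfloor\rceil$. Suppose users send at most $\bar m$ messages in expectation and never more than $\mathrm{polylog}(n)$. Then the optimal error is $\tilde\Theta(n^{(1-1/r)/2})$.*

For example, with $100$ items, budgets of $50.5$ and $99.5$ messages both give error $\tilde\Theta(n^{1/4})$.

**Theorem 1.4** (Informal version of Theorems 3.1, 3.2 & 4.1). *With at most $m\le k$ messages per user, the optimal error is*

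- *$\tilde\Theta(n^{k/(2k+2)})$ if $m=1$;*
- *$n^{(rk-1)/(2k(r+1))\pm o(1)}$ if $m=2$, where $r=\lceil k/2\rceil$;*
- *$\tilde\Theta(n^{(1-1/r)/2})$ if $m\ge2$ and $\lceil k/m\rceil=\lceil k/(m-1)\rceil=r$.*

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| $k=1$ | $1/4$ [GGK+19] | $0$ [CZ22, LWY22] | $0$ | $0$ | $0$ |
| $k=2$ | $1/3$ | $1/8$ | $0$ | $0$ | $0$ |
| $k=3$ | $3/8$ | $5/18$ | $1/8$ | $0$ | $0$ |
| $k=4$ | $2/5$ | $7/24$ | $1/4$ | $1/8$ | $0$ |

*Table 1: The exponent of $n$ in the optimal error, for $k$ items and at most $m$ messages.*

### 1.2 Overview of Lower Bounds

**Limitations of Previous Approaches.** Chen et al. [CGKM21] showed that the $m$ messages of a private randomizer jointly carry at most about $m\log n$ bits about the input. When $m=k$, this leaves room for $k$ items from a domain of size $n$. Such a bound also ignores whether the analyzer can use information that is divided among several messages. Our proof uses the shuffle to constrain accuracy as well as privacy. We outline it for $m=k$.

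**The Blanket.** We associate a number $K$ with any private protocol, measuring how many messages look the same whatever their sender's input. A typical message carries at most $\log K$ bits about the input, which forces squared error about $n/K$. On the other hand, about $K$ users spend one message on this blanket. Those users must still convey all their items.

**Splitting Items Is Too Expensive.** Draw items from a set of size $L$, and list each user's items and messages as a row of a table. We show that shuffling the columns makes them nearly independent, unless some columns are strongly dependent within a row. Tying $s$ messages together costs $(s-1)\log L$ bits, out of the same allowance that pays for the items. This proves the lower bound in Theorem 1.3.

**The Blanket Message Cannot Serve as a Key.** For the users who supply the blanket, one possibility survives: the blanket message and one other message jointly encode two items. These two messages then have too little allowance left to identify each other. We find a short cycle along which such messages can be paired differently, changing the counts without changing the analyzer's view. This contradicts accuracy.

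### 1.3 Overview of Protocols

For $m=k$, most users hash each item to a range of size about $K$ and send it separately. About $K$ users instead put two items into one message and use the freed message as noise. These packed messages are rare, so they remain private even with about $n$ possible hash values, or $\sqrt n$ per item. The squared error is about $n/K+K/\sqrt n$, which is $n^{1/4}$ at $K=n^{3/4}$.

### 1.4 Related Work

**Frequency Estimation.** For $k=1$, polylogarithmic error is attainable with two messages [CZ22], and with $1+o(1)$ in expectation [LWY22]. Our protocols use the hashed reports of Luo, Wang and Yi [LWY22] and the privacy blanket of Balle et al. [BBGN19]. The $(k+1)$-message upper bound is a direct adaptation of [LWY22]. The gain for rare messages is a form of amplification by subsampling [KLN+08]. Wang et al. [WLL+23] study sparse vectors under local privacy and amplification by shuffling.

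**Multi-Message Lower Bounds.** Bounds depending on the number of messages are known for selection and parity learning [CGKM21], finding a common element [BHNS20], and vector summation [AFN+24]. Lemma 3.3 refines the counting argument of [CSU+19, CGKM21]. We know of no published polynomial lower bound for our problem with constant $k$ and $m\ge2$.

**Tools.** Lemma 3.5 is a many-column relative of the bounds on permutation mixtures in [TP23, HN24]. Its proof follows Radhakrishnan's entropy method for permanents [Rad97]. The partition in Lemma 3.6 is a pointwise version of the one defining the Dilworth truncation of a submodular function. Our two main steps were guided by lower bounds for locally decodable codes, with many queries [KT00] and with two [GKST02].

### 1.5 Organization

Section 2 fixes the model. Section 3 proves the lower bounds, Section 4 gives the protocols, and Section 5 lists the cases that remain open.

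## 2 Preliminaries

**Notation.** We write $a\lesssim b$ for $a=O(b)$, with constants depending on the fixed parameters, and assume that $n$ is large. For a distribution $p$ on tuples, $p_T$ is its marginal on the coordinates $T$. Inequalities between marginals are evaluated at a common tuple. Information is measured in nats.

Put $r=\lceil k/m\rceil$. For $m\ge2$, put
$$h=\Big\lceil \frac{k}{m-1}\Big\rceil,\qquad \sigma=\frac{rh-1}{h(r+1)},\qquad\text{so that}\quad r(1-\sigma)=\sigma+\frac1h. \tag{1}$$
If $m=k$, then $r=1$, $h=2$ and $\sigma=1/4$. If $m=2$, then $h=k$.

**Shuffled Model.** Each user independently applies a randomizer $R$ to her input and obtains a list of messages from a finite alphabet $\mathcal Z$. The analyzer receives the multiset $\mathcal M$ of all messages. The protocol is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M\in E]\le e^\varepsilon\Pr[\mathcal M'\in E]+\delta$$
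for every event $E$, whenever $\mathcal M,\mathcal M'$ arise from datasets differing in one user's input. It has *error* $\alpha$ if, on every dataset, all $B$ counts are within $\alpha$ of the truth with probability at least $3/4$.

The lower bounds allow public coins, provided that privacy and the message budget hold for each value of the coins. The protocols use only private coins.

## 3 Lower Bounds

**Theorem 3.1.** *Let $m<k$ be a positive integer and $\bar m<m+1$. Consider an $(\varepsilon,\delta)$-DP protocol with error $\alpha$ in which, on every input, a user sends at most $\bar m$ messages in expectation and never more than $\mathrm{polylog}(n)$. Then $\alpha^2=\tilde\Omega(n^{1-1/r})$.*

**Theorem 3.2.** *Consider an $(\varepsilon,\delta)$-DP protocol with error $\alpha$ and at most $m$ messages per user.*

- *(a) If $m=1$, then $\alpha^2=\tilde\Omega(n^{k/(k+1)})$.*
- *(b) If $k\ge2$ and $m\in\{2,k\}$, then $\alpha^2\ge n^{\sigma-o(1)}$.*

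### 3.1 Preliminaries for Lower Bounds

We may assume $\alpha\ge1$, and that $R$ lists its messages in uniformly random order. Let $M$ bound their number. For Theorem 3.2, pad every list to length exactly $M=m$ with a new symbol. This preserves privacy, since the total amount of padding is a function of the original multiset.

Identify $[k]\times[\lfloor n/k\rfloor]$ with a subset of $[B]$. A *scale* is a power of two $L\le n/k$, and $x\in[L]^k$ represents the input $\{(i,x_i):i\in[k]\}$. There are $J=\Theta(\log n)$ scales. In our hard distribution, each user independently chooses a uniform scale $L$ and then a uniform $x\in[L]^k$. Fix the public coins so that the protocol succeeds with probability at least $3/4$ on this distribution.

For $1\le j\le m$ and $u\in\mathcal Z^j$, let $\mu_x(u)$ be the expected number of ordered $j$-tuples of distinct positions of $R(x)$ that spell $u$. With $\theta=2^{-m-1}$, define
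$$\beta_L(u)=\max\Big\{b:\Pr_{x\sim[L]^k}[\mu_x(u)\ge b]\ge\theta\Big\},\qquad K_L=n\max_{j\le m}\sum_{u\in\mathcal Z^j}\beta_L(u).$$
The *blanket size* is $K=\max\{1,\min_LK_L\}$. Markov's inequality gives $K\le nM^m/\theta$.

Let $\beta=\beta_L$ for a minimizing scale, and put
$$\Lambda(u)=\sum_{\pi}\prod_{a\in\pi}n\beta(u_a),$$
where $\pi$ ranges over the partitions of the coordinates of $u$. Given $m'\le m$, write $P_x(z)=\Pr[R(x)=z]$ for $z\in\mathcal Z^{m'}$. Write $P_{x,S}$ for the marginals of this measure.

**Lemma 3.3.** *For every input $x$, outside a set of $P_x$-mass $O(\delta)$, we have $P_{x,S}(z_S)\le2e^\varepsilon\Lambda(z_S)$ for all nonempty $S\subseteq[m']$.*

*Proof.* Fix $S$ and an input $y$. Define $\Lambda_y$ like $\Lambda$, with $\mu_y$ in place of $\beta$. Suppose all users hold $y$. Grouping positions by sender shows that the expected number of occurrences of $u$ among all messages is at most $\Lambda_y(u)$.

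Now change one input to $x$, and consider the event that some tuple from a set $E$ occurs. Privacy gives $P_{x,S}(E)\le e^\varepsilon\Lambda_y(E)+\delta$. Hence
$$\sum_u[P_{x,S}(u)-e^\varepsilon\Lambda_y(u)]_+\le\delta.$$

Choose $y$ uniformly at the minimizing scale. Each inequality $\mu_y(u_a)\le\beta(u_a)$ fails with probability less than $\theta$. So for every $u$, we have $\Lambda_y(u)\le\Lambda(u)$ with probability at least $1/2$. Averaging gives $\sum_u[P_{x,S}(u)-e^\varepsilon\Lambda(u)]_+\le2\delta$. The set where $P_{x,S}>2e^\varepsilon\Lambda$ therefore has mass at most $4\delta$. Take a union bound over $S$. ∎

**Definition (Cohort).** A *cohort* at scale $L$ is a measure $Q(x,z)\le L^{-k}P_x(z)$ on *records* $(x,z)\in[L]^k\times\mathcal Z^{m'}$. Write $q$ for its mass and $p=Q/q$. We require that $p(x)\lesssim L^{-k}$. The cohort is *oblivious* if $p(x,z_1)\lesssim L^{-k}\nu(z_1)$ for some distribution $\nu$.

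A user who drew scale $L$ and produced $(x,z)$ becomes a *member* with probability $Q(x,z)/(L^{-k}P_x(z))$. Members' records are independent samples from $p$. The expected number of members is $N=nq/J=o(n)$.

**Lemma 3.4.** *At every scale there is a cohort with $q=\Omega(1)$. If all users send exactly $m$ messages and $K>1$, then at every scale there is also an oblivious cohort with $m'=m$ and $q=\Omega(K/n)$.*

*Proof.* By Markov's inequality, a user sends at most $m$ messages with constant probability. Choose the likeliest $m'\le m$ and set $Q=L^{-k}P_x$.

For the second claim, let $j$ attain the maximum defining $K_L$, and write $u=(z_1,\dots,z_j)$. Set
$$Q(x,z)=L^{-k}P_x(z)\,\beta_L(u)/\mu_x(u)$$
if $\mu_x(u)\ge\beta_L(u)>0$, and $Q(x,z)=0$ otherwise. Since $\mu_x=\frac{m!}{(m-j)!}P_{x,[j]}$,
$$Q(x,u)=\tfrac{(m-j)!}{m!}\,L^{-k}\beta_L(u)\,\mathbf 1[\mu_x(u)\ge\beta_L(u)].$$
For each $u$, the indicator is one for at least a $\theta$ fraction of the inputs $x$. Thus $q=\Theta(K_L/n)$ and $p(x,u)\lesssim L^{-k}\,n\beta_L(u)/K_L$. Summing over $z_2,\dots,z_j$ proves obliviousness. ∎

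### 3.2 Shuffled Columns and Blocks

**Lemma 3.5.** *Let $p$ be a distribution on $s$-tuples such that, on its support, $p_T\le g^{|T|-1}\prod_{j\in T}p_j$ for all nonempty $T$. Let $X$ be a table of $N'\ge1$ independent rows drawn from $p$. Obtain $Y$ by permuting each column independently and uniformly. Then the mutual information between any column of $Y$ and the remaining columns is at most $s^2g(1+\ln N')$.*

*Proof.* Let $\bar p=\prod_jp_j^{\otimes N'}$, the product of the laws of the columns. It suffices to bound $\mathrm{KL}(Y\|\bar p)$.

Put $\phi=p/\prod_jp_j$, and let $\tau$ denote the $s$ permutations. Then $\Pr[Y,\tau]=(N'!)^{-s}\bar p(Y)\prod_t\phi(X_t)$, so
$$\mathrm{KL}(Y\|\bar p)=\sum_t\mathbb E\ln\phi(X_t)-s\ln N'!+H(\tau\mid Y).$$

Reveal the positions of rows $N',N'-1,\dots,1$ in turn. When row $t$ is reached, there are $t^s$ candidates for its positions. Give each candidate a probability proportional to its value of $\phi$. The normalizing sum is
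$$Z_t=\sum_{i\in[t]^s}\phi(X_{i_1,1},\dots,X_{i_s,s}).$$
Entropy is at most cross-entropy, so this step contributes at most $\mathbb E\ln Z_t-\mathbb E\ln\phi(X_t)$ to $H(\tau\mid Y)$. By Jensen's inequality,
$$\mathrm{KL}(Y\|\bar p)\le\sum_t\ln(\mathbb EZ_t/t^s).$$

Group the vectors $i$ by the partition $\pi$ of $[s]$ recording which indices coincide. At most $t^{|\pi|}$ vectors have pattern $\pi$. Each contributes expectation
$$\sum_\omega p(\omega)\frac{\prod_{T\in\pi}p_T(\omega_T)}{\prod_jp_j(\omega_j)}\le g^{s-|\pi|}.$$
At most $\binom sa s^a$ partitions have $s-a$ parts. Thus $\mathbb EZ_t/t^s\le(1+sg/t)^s\le e^{s^2g/t}$. Summing over $t$ finishes the proof. ∎

A record has $k$ item coordinates and $m'$ message coordinates. Below, $A$ denotes a set of item coordinates and $S$ a set of message coordinates.

**Lemma 3.6.** *Consider a cohort of mass $q=\omega(1/n)$ at a scale $L\ge\log^3n$, and put $g=L/\log^2n$. There are a cohort of mass $\Theta(q)$, with distribution $p$, and a partition of the coordinates into blocks, such that the following hold on the support of $p$.*

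1. *If $T$ is a union of $t$ blocks $b$, then $p_T\lesssim g^{t-1}\prod_bp_b$.*
2. *If $\pi$ is a partition of a block $b$, then $p_b\gtrsim g^{|\pi|-1}\prod_{a\in\pi}p_a$.*
3. *For every item coordinate $i$, $p_i=\Theta(1/L)$.*
4. *For all $A$ and all $S\neq\emptyset$, $p_{A\cup S}\lesssim q^{-1}L^{-|A|}\sum_\pi K^{|\pi|}\prod_{a\in\pi}p_a$, where $\pi$ ranges over partitions of $S$.*
5. *If the original cohort is oblivious, then $p_{A\cup\{z_1\}}\lesssim L^{-|A|}p_{z_1}$ for all $A$.*

*Proof.* Let $p^0$ be the original distribution. We discard records in four steps.

First, discard those violating the inequalities of Lemma 3.3. Their $p^0$-mass is $O(\delta/q)=o(1)$.

Second, for a small constant $\eta$, discard a record if any of the following holds:

- $p^0_i<\eta/L$ for an item coordinate $i$;
- $p^0_S<\eta\, n\beta(z_S)/K$ for a nonempty $S$;
- the cohort is oblivious and $p^0_{z_1}<\eta\nu(z_1)$.

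Each right-hand side sums to at most $\eta$ over the relevant values. We can thus choose $\eta$ so that at least half the mass remains.

Third, assign each record a partition $\mathcal P$ of its coordinates that maximizes $\prod_{b\in\mathcal P}(g\,p^0_b)$. Keep only the records with the most probable partition. Their mass is at least a constant $c>0$. Merging or splitting blocks cannot increase the product, so Properties 1 and 2 hold for $p^0$ on these records.

Fourth, suppose that for some $T$, a value $\omega_T$ has surviving mass that is positive but less than $c\,2^{-k-m-1}p^0_T(\omega_T)$. Discard all records with this value, and repeat. Each pair $(T,\omega_T)$ is used at most once, so the total loss is at most $c/2$.

Restrict the cohort to the survivors. On its support, $p_T=\Theta(p^0_T)$ for every $T$. This gives Properties 1, 2, 3 and 5. The first step ensures $p_{A\cup S}\lesssim q^{-1}L^{-|A|}\Lambda(z_S)$, and the second ensures $n\beta(z_a)\lesssim Kp_a$. Together they give Property 4. ∎

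Consider a block $A\cup S$ with $S\ne\emptyset$. Let $\pi$ give the largest term in Property 4. Apply Property 2 to $\pi$ together with the singletons of $A$, and use Property 3. This yields
$$g^{|A|+j-1}\lesssim K^j/q\qquad\text{for some }1\le j\le|S|. \tag{2}$$
If the cohort is oblivious and $S=\{z_1\}$, the same comparison with Property 5 gives $g^{|A|}\lesssim1$. Since $g\to\infty$, for oblivious cohorts
$$S=\{z_1\}\ \Longrightarrow\ A=\emptyset. \tag{3}$$

Next we show that an item's counts can be recovered from the messages in its own block.

**Lemma 3.7.** *Take the cohort given by Lemma 3.6, a block $A\cup S$, and $i\in A$. Let $f_v$ count the members with $x_i=v$, and let $f_{<v}=(f_1,\dots,f_{v-1})$. Let $V$ list, for each coordinate in $S$, the multiset of the members' messages in that coordinate.*

- *(a) For all but $o(L)$ values $v\in[L]$, some randomized function $F_v(V,f_{<v})$ is within $\alpha$ of $f_v$ with probability at least $2/3$.*
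- *(b) If $S=\emptyset$, then $\alpha^2=\Omega(N/L)$.*

*Proof.* Let $W$ consist of the number $N'$ of members and, for each other block, the multiset of the members' records restricted to that block.

The pair $(V,W)$ determines the multiset of all members' messages. We can simulate the $n-N'$ nonmembers, run the analyzer, and subtract the simulated users' counts. This estimates $f_v$ within $\alpha$ with probability at least $3/4$.

Condition on $N'$, and apply Lemma 3.5 with one column per block and parameter $O(g)$. The chain rule gives
$$\sum_vI(f_v;W\mid V,f_{<v})\le I(f,V;W)\le\ln(n+1)+O(g\log n)=o(L).$$
All but $o(L)$ summands are therefore at most $1/72$. For such a $v$, replace $W$ by a fresh sample from its law given $(V,f_{<v})$. By Pinsker's inequality, this lowers the success probability by at most $1/12$, proving (a).

For (b), Property 3 shows that $p_i$ has $\Omega(L)$ values in its support. Choose one that satisfies (a). Given $f_{<v}$, the count $f_v$ is binomial with success probability $\Theta(N/(nL))=o(1)$. With probability $1-o(1)$, it has at least $n/2$ trials, and its largest atom is then $O(\sqrt{L/N})$. Since $V$ is empty, (a) requires $(2\alpha+1)\sqrt{L/N}=\Omega(1)$. ∎

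### 3.3 Expected Budgets and Single Messages

**Lemma 3.8.** $\alpha^2=\tilde\Omega(nK^{-1/r})$.

*Proof.* Let $L$ be the least power of two that is at least $K^{1/r}\log^3n$. If $L>n/k$, the claim follows from $\alpha\ge1$.

Otherwise apply Lemma 3.6 to a cohort at scale $L$ with $q=\Omega(1)$. Since $K=o(g^r)$, inequality (2) gives $|A|+j-1<rj$. Thus each block containing messages satisfies
$$|A|\le(r-1)j\le(r-1)|S|.$$
These blocks hold at most $(r-1)m<k$ items in total. Some item therefore lies in a block without messages, and Lemma 3.7(b) applies with $N=\Omega(n/\log n)$. ∎

*Proof of Theorem 3.1.* Combine Lemma 3.8 with $K\le nM^m/\theta=\tilde O(n)$. ∎

*Proof of Theorem 3.2(a).* Here $r=k$, so Lemma 3.8 suffices if $K\le n^{k/(k+1)}$. Otherwise, apply Lemma 3.6 to an oblivious cohort at the least scale $L\ge\log^3n$. By (3), every item lies in a block without messages. Lemma 3.7(b) gives $\alpha^2=\tilde\Omega(K)$. ∎

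### 3.4 Two Messages and $k$ Messages

The remaining ingredient concerns two messages, neither of which determines the item, that are not dependent enough to be paired up. We prove it in Section 3.5.

**Lemma 3.9.** *Fix $\gamma,c\in(0,1]$, and let $\alpha\ge1$. Each of $n$ users independently draws a triple $(v,u,w)\sim p$ with probability $N/n$, and is absent otherwise. Here $v\in[L]$. Let $f_v$ count the triples with label $v$, and let $V$ consist of the multiset of $u$'s and the multiset of $w$'s.*

*Suppose there is a set $E$ with $p(E)\ge c$ such that, for every $(v,u,w)\in E$:*

- *(i) $p(u,w)\le Nn^{-\gamma}p(u)p(w)$;*
- *(ii) $p(v\mid u)\le n^{-\gamma}$ and $p(v\mid w)\le n^{-\gamma}$;*
- *(iii) some randomized function $F_v(V,f_{<v})$ is within $\alpha$ of $f_v$ with probability at least $2/3$.*

*Then $\alpha^2=\Omega(N/L)$.*

*Proof of Theorem 3.2(b).* Suppose that $\alpha^2\le n^{\sigma-2\gamma}$ for a constant $0<\gamma<\sigma/2$ and arbitrarily large $n$. By Lemma 3.8 and (1), we have $K\ge n^{\sigma+1/h}$.

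Let $L$ be the least power of two that is at least $Kn^{\gamma-\sigma}$. This is a scale because $K=O(n)$. Apply Lemma 3.6 to an oblivious cohort at scale $L$. Then
$$q\gtrsim K/n,\qquad N=\tilde\Omega(K),\qquad L\ge n^{1/h+\gamma},\qquad \alpha^2=o(N/L).$$

By Lemma 3.7(b), every block contains a message. Inequality (2) gives $g^{|A|}\lesssim n(K/g)^{j-1}$. Since $K/g\le n^\sigma$ and $g\ge n^{1/h+\gamma/2}$, every block satisfies
$$|A|<h\big(1+(|S|-1)\sigma\big). \tag{4}$$

We claim that the block containing $z_1$ has exactly two messages and $h$ items.

- If $m=k$, then (4) reads $|A|<(|S|+3)/2$. Hence $|A|\le|S|$, with strict inequality when $|S|\ge3$. There are equally many items and messages, so every block has $|A|=|S|\le2$. By (3), the block of $z_1$ has $|A|=|S|=2$.
- If $m=2$ and the messages lie in different blocks, then (3) puts all $k=h$ items with $z_2$. This contradicts (4), so there is only one block.

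Write this block as $b=A\cup\{u,w\}$, with $u=z_1$, and put $\zeta=nL^{-h}\le n^{-h\gamma}$. Properties 2, 3 and 4 give
$$\frac{p(u,w)}{\log^{2h}n}\ \lesssim\ p_b\ \lesssim\ \zeta\big(K\,p(u)p(w)+p(u,w)\big).$$
The last term can be absorbed into the left-hand side. Therefore $p(u,w)\le Nn^{-\gamma/2}p(u)p(w)$. Property 5 gives $p(x_i\mid u)=O(1/L)\le n^{-\gamma/2}$ for every $i\in A$.

Property 4 also gives $p(x_A\mid w)\lesssim\zeta$. For each $w$, at most $n^{h\gamma/2}$ tuples $x_A$ have $p(x_i\mid w)>n^{-\gamma/2}$ for all $i\in A$. Their total probability is $O(n^{-h\gamma/2})$. Hence some fixed $i\in A$ satisfies $p(x_i\mid w)\le n^{-\gamma/2}$ with probability at least $1/(2h)$.

The values excluded by Lemma 3.7(a) have probability $o(1)$, by Property 3. Lemma 3.9 thus applies to $(x_i,u,w)$, with $\gamma/2$ in place of $\gamma$. It contradicts $\alpha^2=o(N/L)$. ∎

### 3.5 Proof of Lemma 3.9

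Suppose instead that $L\alpha^2=o(N)$ along a sequence of instances. We may take $E$ within the support of $p$. Put $\ell=\lceil4/\gamma\rceil$ and $\eta=2^{-\ell}/(20\ell)$.

**Step 1: Accuracy restricts how messages can be paired.** Let $\omega_1,\dots,\omega_n$ be the users' outcomes, each a triple or "absent". For each label $v$ occurring in $E$, define
$$G_v(\omega_1,\dots,\omega_n)=\mathbb E_{F_v}\exp\Big(\mathrm i\,\frac{F_v(V,f_{<v})-f_v}{\ell\alpha}\Big).$$
This function is symmetric and bounded by $1$. By (iii),
$$|\mathbb EG_v|\ge\tfrac23\cos\tfrac14-\tfrac13\ge\tfrac14.$$

The Hoeffding decomposition [Hoe48] writes $G_v=\sum_{T\subseteq[n]}G_{v,|T|}(\omega_T)$. The summands are orthogonal, each $G_{v,j}$ is symmetric, and
$$\mathbb E[G_v\mid\omega_1,\dots,\omega_t]=\sum_{T\subseteq[t]}G_{v,|T|}(\omega_T). \tag{5}$$
In particular, $\mathbb E|G_{v,j}|^2\le\binom nj^{-1}$.

For $1\le j\le\ell$, call a $j$-tuple of triples *bad* if $|G_{v,j}|>\eta/\alpha$ on it for some $v$. Markov's inequality and a union bound give
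$$N^jp^{\otimes j}(\text{bad})\le n^j\binom nj^{-1}\frac{L\alpha^2}{\eta^2}=o(N). \tag{6}$$

**Claim 3.10.** *Take two lists of $t\le\ell$ triples from $E$, neither containing a bad sublist. If they have the same multiset of $u$'s and the same multiset of $w$'s, then they have the same multiset of labels.*

*Proof.* Otherwise, let $v$ be the least label whose multiplicities differ, say by $\Delta$, where $1\le|\Delta|\le\ell$. Let $a,a'$ be the values of (5) on the two lists. Both are within $2^\ell\eta/\alpha=1/(20\ell\alpha)$ of $\mathbb EG_v$. Hence $|a-a'|\le1/(10\ell\alpha)$ and $|a|>1/5$.

Replacing one list by the other preserves $V$ and $f_{<v}$, whatever the other users draw, and shifts $f_v$ by $\Delta$. So $a'=a\,e^{\pm\mathrm i\Delta/(\ell\alpha)}$. This gives $|a-a'|\ge|a|/(2\ell\alpha)>1/(10\ell\alpha)$, a contradiction. ∎

**Step 2: A graph without bad matchings.** Summing (i) over the pairs occurring in $E$ gives $Nn^{-\gamma}\ge c$. So $D=\lceil Nn^{-\gamma/2}\rceil$ satisfies $D=\Theta(Nn^{-\gamma/2})$.

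Draw $u_1,\dots,u_D$ and $w_1,\dots,w_D$ independently from their marginals. Form a bipartite graph with $D$ vertices on each side. Independently for each pair $(a,b)$, create at most one edge, giving it label $v$ with probability
$$\frac N{D^2}\cdot\frac{p(v,u_a,w_b)}{p(u_a)p(w_b)}\cdot\mathbf 1[(v,u_a,w_b)\in E].$$
By (i), these probabilities sum to at most one. The edge *represents* the triple $(v,u_a,w_b)$.

A fixed pair represents $\omega\in E$ with probability $Np(\omega)/D^2$, and vertex-disjoint pairs are independent. We obtain three estimates.

- The expected number of edges is at least $cN$.
- By (6), the expected number of bad tuples represented by vertex-disjoint edges is $o(N)$.
- By (ii), the expected number of pairs of adjacent edges with equal labels is at most $2D^3(N/D^2)^2n^{-\gamma}=o(N)$.

Delete one edge from each tuple or pair of the last two kinds. For some outcome, at least $cN/2$ edges remain. This graph has a nonempty subgraph of minimum degree $d\ge cN/(4D)=\Omega(n^{\gamma/2})$.

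**Step 3: A cycle that changes the counts.** The edges at each vertex have distinct labels. So a fixed vertex of the subgraph starts at least $(d-\ell)^\ell$ walks of length $\ell$ with pairwise distinct labels. Each such walk is determined by its label sequence. Since $(d-\ell)^\ell=\Omega(n^2)>\ell!\,D$, two of them have the same endpoint but different sets of labels.

Define the *signed sum* of a walk by adding the unit vector of an edge's label when crossing from left to right, and subtracting it when crossing back. The signed sums of our two walks have different supports. Following one and returning along the other therefore gives a closed walk with nonzero signed sum.

This walk decomposes into simple cycles and steps back and forth along a single edge. The latter contribute zero. Thus some simple cycle of length $2t\le2\ell$ has nonzero signed sum.

Its alternate edges form two matchings on the same vertices. They represent lists with equal multisets of $u$'s and of $w$'s, but different multisets of labels. By Step 2, neither list contains a bad sublist. This contradicts Claim 3.10. ∎

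## 4 Matching Protocols

**Theorem 4.1.** *There are private-coin $(\varepsilon,\delta)$-DP protocols with $O(\log n)$-bit messages and the following guarantees.*

1. *For any $m$: at most $m+1$ messages, $m+o(1)$ in expectation, and $\alpha^2=\tilde O(n^{1-1/r})$.*
2. *For $m=1$: one message, and $\alpha^2=\tilde O(n^{k/(k+1)})$.*
3. *For $k\ge2$ and $m\in\{2,k\}$: exactly $m$ messages, and $\alpha^2=\tilde O(n^\sigma)$.*

**Construction.** In the three protocols, respectively, set
$$\rho=1/\log n,\qquad \rho=n^{-1/(k+1)},\qquad \rho=n^{\sigma+1/h-1}.$$
Each is $o(1)$; for the last, this follows from $r<h$. Let $L_1$ be the largest power of two with $L_1^r\le\rho n/\log^4n$. For Protocol 3, let $L_2$ be the largest power of two with $L_2^h\le n/\log^4n$.

A *report of range $L$* for an item $v$ is a pair $(\chi,\chi(v))$. Here $\chi:[B]\cup\{0\}\to[L]$ is drawn afresh from a pairwise independent family with $O(\log n)$-bit descriptions. A *blank* report has an independent uniform second coordinate. Unused slots are filled with the dummy item $0$.

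An *ordinary* message contains $r$ reports of range $L_1$. A *packed* message contains $h$ reports of range $L_2$. A *blanket* message has a uniformly random format among those the protocol uses, and all its reports are blank.

By default, a user sends her items in $m$ ordinary messages. Independently, with probability $\rho$, she changes this as follows.

- In Protocol 1, she adds a blanket message.
- In Protocol 2, she sends a blanket message instead.
- In Protocol 3, she sends one blanket message, one packed message with $h$ of her items, and $m-2$ ordinary messages with the rest. These fit because $k-h=r(m-2)$.

The analyzer estimates the count of $v$ by
$$\sum_{\text{reports }(\chi,a)}\frac{L\cdot\mathbf 1[\chi(v)=a]-1}{L-1},$$
where $L$ is the range of the report. In Protocol 2, it divides the result by $1-\rho$.

**Analysis.** The next two lemmas prove Theorem 4.1.

**Lemma 4.2** (Accuracy). *The protocols have the stated errors.*

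*Proof.* A report for $v$ contributes exactly $1$. Any other report contributes a term with mean zero, variance $1/(L-1)$ and absolute value at most $1$. The users' contributions are therefore independent, bounded and unbiased. Their total variances in the three protocols are
$$O(n/L_1),\qquad O(n/L_1+\rho n),\qquad O(n/L_1+\rho n/L_2).$$
By the choice of parameters and (1), these are $\tilde O(n^{1-1/r})$, $\tilde O(n^{k/(k+1)})$ and $\tilde O(n^\sigma)$. Apply Bernstein's inequality and a union bound over $[B]$. ∎

**Lemma 4.3** (Privacy). *The protocols are $(\varepsilon,\delta)$-DP.*

*Proof.* Let the first user hold $x$ or $x'$. Reveal which other users send blanket messages, and all their non-blanket messages. In Protocol 1, also reveal whether the first user adds a blanket message. None of this depends on her input.

What remains is a random ordering of $t$ messages. Of these, $m$ come from the first user, and $t-m$ are independent samples from the blanket law $\nu$. Except with probability $n^{-\omega(1)}$, we have $t\ge\rho n/2$. Let $\mathcal L_x$ be the density of this sequence with respect to $\nu^{\otimes t}$ on input $x$. It is the average, over ordered $m$-tuples of distinct positions, of the density of her $m$ messages with respect to $\nu^{\otimes m}$.

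Call the list of items assigned to one message a *bundle*. A message *matches* a bundle $b$ if it has the right format and each report agrees with the corresponding item. Let $\lambda_b$ be the probability of a match under $\nu$. The true message for $b$ has law $\nu$ conditioned on matching, so its density is $\mathbf 1[\text{match}]/\lambda_b$.

Let $N_b$ count the matches among the $t$ messages. On either input, $N_b$ is within $m$ of a $\mathrm{Bin}(t-m,\lambda_b)$ variable. By Chernoff bounds, the following hold for all bundles of $x$ and $x'$, except with probability $n^{-\omega(1)}$.

- For an ordinary bundle, $t\lambda_b\ge\frac14\log^4n$, and $N_b=(1\pm o(1))t\lambda_b$.
- For a packed bundle, $t\lambda_b\ge\frac14\rho\log^4n$, and $N_b\le2t\lambda_b+\log^2n$. Hence $\rho N_b/(t\lambda_b)=o(1)$.

The number of ways to match the $m$ default bundles at distinct positions lies between $\prod_b(N_b-m)$ and $\prod_bN_b$. The default messages therefore contribute $1\pm o(1)$ to $\mathcal L_x$.

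The alternative behavior contributes $\rho=o(1)$ in Protocol 2. In Protocol 3, it contributes at most
$$(1+o(1))\,\rho\prod_b\frac{N_b}{t\lambda_b}=o(1),$$
where the product is over its one packed bundle and $m-2$ ordinary bundles.

The same estimates hold for $\mathcal L_{x'}$. So $\mathcal L_x/\mathcal L_{x'}=1\pm o(1)\le e^\varepsilon$, except with probability $n^{-\omega(1)}\le\delta$. ∎

## 5 Conclusion and Open Problems

For constant $k$ and large domains, the worst-case number of messages in the protocols of [GGK+19] can be reduced to $k+1$, and no further, while keeping polylogarithmic error. With $k\ge2$ messages, the optimal error is $n^{1/8\pm o(1)}$.

We have not determined the exponent for worst-case budgets with $3\le m<k$ and $\lceil k/m\rceil<\lceil k/(m-1)\rceil$. The first such case is $k=5$, $m=3$. There the blanket message may share a block with two other messages, and our argument does not give a matching bound.

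Our results also leave open domains much smaller than $n$, values of $k$ that grow with $n$, and users who run different randomizers.

## References

[AFN+24] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: Optimal rates require many messages. arXiv:2404.10201.

[BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[BEM+17] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP 2017.

[BHNS20] A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020.

[CGKM21] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. ITCS 2021.

[CSU+19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[CZ22] A. Cheu, M. Zhilyaev. Differentially private histograms in the shuffle model from fake users. IEEE S&P 2022.

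[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[EFM+19] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA 2019.

[GGK+19] B. Ghazi, N. Golowich, R. Kumar, R. Pagh, A. Velingker. On the power of multiple anonymous messages. arXiv:1908.11358.

[GKST02] O. Goldreich, H. Karloff, L. Schulman, L. Trevisan. Lower bounds for linear locally decodable codes and private information retrieval. CCC 2002.

[HN24] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.

[KLN+08] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.

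[KT00] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC 2000.

[LWY22] Q. Luo, Y. Wang, K. Yi. Frequency estimation in the shuffle model with almost a single message. CCS 2022.

[Rad97] J. Radhakrishnan. An entropy proof of Bregman's theorem. J. Combin. Theory Ser. A, 1997.

[TP23] J. Tang, Y. Polyanskiy. Capacity of noisy permutation channels. IEEE Trans. Inf. Theory, 2023.

[WLL+23] S. Wang et al. Differentially private numerical vector analyses in the local and shuffle model. arXiv:2304.04410.
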